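\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\G}{\mathtt{(G)}}
\newcommand{\E}{\mathtt{(E)}}
\newcommand{\Cat}{\mathtt{Cat}}
\newcommand{\RO}{\mathrm{RO}}

\begin{document}

\title{Decision-Tree Complexity of Random And/Or Trees\\ in the Generalised and Quotient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many variables must be read, on the worst input, to evaluate a random Boolean expression?

We answer this question for a uniform and/or tree with $n$ leaves on $k$ variables. When $k$ tends to infinity, uniformly in $n\geq 2$, the decision-tree complexity of the function it computes is equivalent in probability to
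\[\Big(\frac1n+\frac{\ln k}{\pi k}\Big)^{-1}.\]
So are the degree of this function, the size of its largest read-once restriction, and the worst-case cost of evaluating smaller operands first. As a consequence, the proportion of the essential variables that must be read passes from $0$ to $1$ when $k$ is of order $n\ln n$.

For expressions counted up to renaming and negating variables, with no bound on the number of variables, the answer is $\pi n/\ln^2 n$.
\end{abstract}

\section{Introduction}

The decision-tree complexity $D(f)$ of a Boolean function $f$ is the number of variables that the best adaptive algorithm reads on its worst input. For a typical function, nothing can be saved. Rivest and Vuillemin~\cite{RV} showed that almost all functions are \emph{evasive}, meaning that all their variables must be read, and the same holds for almost all monotone functions~\cite{MP}. An and/or expression without repeated variables is evasive too (see~\cite{SW}). What happens for a \emph{random expression}?

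The standard model is the Catalan tree model, a uniform and/or tree with $n$ leaves on $k$ variables. Lefmann and Savick\'y~\cite{LS} and Chauvin et al.~\cite{CFGG} studied the distribution it induces on functions as $n\to\infty$, and Kozik~\cite{Kozik} found the order of the probability of each fixed function when $k$ then grows. Broutin and Mailler~\cite{BM} extended these results to many other shapes of trees. Genitrini, Gittenberger and Mailler~\cite{GGM} proved that functions having short expressions carry a positive probability.

Genitrini and Mailler~\cite{GM} introduced the two models that we use. In their \emph{generalised} model, $n$ and $k$ grow together. In their \emph{quotient} model, expressions are moreover counted up to a renaming of the variables. They estimate the probability of a fixed function, or of a fixed class of functions. This probability shows no threshold in the first model, and saturates at $k=n/\ln n$ in the second. Since it tends to zero, it does not tell us what the function actually drawn looks like.

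We determine the decision-tree complexity of this function to first order, in both models and in every regime where $k\to\infty$. We know of no earlier estimate beyond the bound $D(f)\leq\min(n,k)$ and the case $k\gg n^2$, where no variable is repeated. The bound $\min(n,k)$ turns out to have the wrong order as soon as $k=o(n\ln n)$: about $\pi k/\ln k$ variables are then necessary and sufficient. The generalised model thus has a threshold of its own, at $k$ of order $n\ln n$.

The closest earlier idea is to trim a branch once the literals hanging from it contradict each other~\cite{LS,BM}. This removes sub-trees that no input can reach. Our logarithmic factor comes from contradictions between \emph{different} branches. Each of the two branches can be reached, but no input reaches both, and the worst input has to choose. We solve the resulting optimisation problem to first order. As in~\cite{GM}, we treat the tree-structure and its leaf-labelling separately, and we use Kozik's patterns to control the value of a sub-tree through a few leaves.

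Section~\ref{sec:model} defines the models and the complexity measures, and Section~\ref{sec:results} states and discusses the results. Section~\ref{sec:technical} concerns tree-structures only. Section~\ref{sec:cost} adds the labels and proves matching bounds for trees of moderate size. Section~\ref{sec:proofs} removes the restriction on the size and proves the main results.

\section{Description of the models}\label{sec:model}

\subsection{Definitions}

An \textbf{and/or tree} is a binary plane tree with connectives $\land,\lor$ on its internal nodes and literals on its leaves. Its \textbf{size} is its number of leaves, and erasing the literals gives its \textbf{tree-structure}. For a node $u$ of $t$, we write $t_u$ for the sub-tree rooted at $u$ and $|u|$ for its size. The \textbf{neutral value} of an internal node is $1$ for $\land$ and $0$ for $\lor$. A child taking the other value decides the value of its parent.

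A \textbf{restriction} of a function is obtained by fixing some variables. We denote by $E(f)$ the number of essential variables of $f$, those on which it really depends.

\begin{definition}
Let $t$ be an and/or tree computing $f$.
\begin{enumerate}[(i)]
\item $D(f)$ is the least depth of a deterministic decision tree computing $f$.
\item $\deg(f)$ is the degree of the real multilinear polynomial representing $f$.
\item $\RO(f)$ is the largest size of an and/or tree without repeated variables that computes a restriction of $f$. It is $0$ if $f$ is constant.
\item The \textbf{smaller-first evaluation} of a node recursively evaluates its smaller child (the left one in case of a tie), and evaluates the other child only if the result is neutral. We denote by $W(t)$ the maximum, over all inputs, of the number of leaves visited from the root.
\end{enumerate}
\end{definition}

These quantities satisfy
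\begin{equation}\label{eq:chain}
\RO(f)\leq \deg(f)\leq D(f)\leq W(t).
\end{equation}
Indeed, degrees add up when non-constant functions of disjoint variables are joined by $\land$ or $\lor$, and restrictions do not increase the degree. The second inequality is classical~\cite{BW}, and the third is clear.

\subsection{The generalised and the quotient models}

We denote by $T_n$ a uniform tree-structure of size $n$. Giving its leaves independent uniform labels in $\{x_1,\bar x_1,\dots,x_k,\bar x_k\}$ yields the tree $T_{n,k}$. This is \textbf{model} $\G$.

Two trees are \textbf{equivalent} if one is obtained from the other by permuting the variables and negating some of them. In \textbf{model} $\E$, one draws a uniform equivalence class of trees of size $n$ on $k$ variables. Taking $k\geq n$ amounts to putting no bound on the number of variables. The quantities in~\eqref{eq:chain}, as well as $E(f)$, are constant on each class.

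\section{Main results and discussion}\label{sec:results}

In each model, $t$ stands for the random tree and $f$ for the function it computes. Set
\[\Phi(n,k)=\Big(\frac1n+\frac{\ln k}{\pi k}\Big)^{-1}.\]

\begin{theorem}[Model $\G$]\label{thm:G}
Let $\varepsilon>0$. With probability tending to $1$ as $k\to\infty$, uniformly in $n\geq2$,
\[(1-\varepsilon)\,\Phi(n,k)\leq \RO(f)\leq\deg(f)\leq D(f)\leq W(t)\leq(1+\varepsilon)\,\Phi(n,k).\]
\end{theorem}

By uniformity, we may let $n$ tend to infinity first. Under the classical Catalan distribution of~\cite{LS,CFGG}, the quantities $\RO(f)$, $\deg(f)$ and $D(f)$ are therefore equivalent in probability to $\pi k/\ln k$ as $k\to\infty$.

\begin{corollary}[Threshold]\label{cor:threshold}
In model $\G$, let $k=k_n\to\infty$ with $k_n/(n\ln n)\to\kappa\in[0,\infty]$. Then, in probability,
\[\frac{D(f)}{E(f)}\longrightarrow\frac{\pi\kappa}{1+\pi\kappa},\]
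the limit being $1$ if $\kappa=\infty$.
\end{corollary}

The tree $T_{n,k}$ is satisfiable with high probability~\cite{GM}. Theorem~\ref{thm:G} shows that its solutions can also be counted in time sub-exponential in $k$.

\begin{corollary}[Counting]\label{cor:count}
There is a deterministic algorithm that counts exactly the satisfying assignments of any and/or tree, and has the following property. For every $\varepsilon>0$, it runs on $T_{n,k}$ in time $2^{(\pi+\varepsilon)k/\ln k}(n+k)^{O(1)}$ with probability tending to $1$ as $k\to\infty$.
\end{corollary}

\begin{theorem}[Model $\E$]\label{thm:E}
Let $k=k_n\to\infty$ and $\bar k_n=\min(k_n,n/\ln n)$. As $n\to\infty$, each of $\RO(f)$, $\deg(f)$, $D(f)$ and $W(t)$ is equivalent in probability to $\pi\bar k_n/\ln\bar k_n$, and $D(f)/E(f)\to0$ in probability. In particular, if $k_n\geq n/\ln n$, the common equivalent is $\pi n/\ln^2n$.
\end{theorem}

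The quotient model thus saturates before the threshold of Corollary~\ref{cor:threshold} is reached, however many variables are allowed.

The following heuristic explains the form of $\Phi$ and guides the proofs. A part of the tree with $z$ leaves has about $2z/\sqrt{\pi m}$ nodes of size at least $m$. For the evaluation to get past such a node, the input must satisfy on average one random literal. Two literals are opposite with probability $1/(2k)$, so these nodes produce about $z^2/(\pi km)$ conflicts. Suppose that each conflict is settled by giving up the smaller of the two sub-trees. Then $z^2/(\pi k)$ leaves are lost per unit of $\ln m$, and $1/z$ grows at the constant rate $1/(\pi k)$. Over a logarithmic range of length $\ln k$, it grows from $1/n$ to $1/\Phi$.

It remains to prove that no input does better than this greedy choice, and that no algorithm can avoid reading what the greedy choice keeps.

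\section{Technical key point: regular tree-structures}\label{sec:technical}

Throughout, $C$ denotes an absolute constant, which may change from line to line.

\subsection{Sub-trees of a random tree-structure}

Let $c_j=4^{-j}\binom{2j}{j}$ and $q_j=c_{j-1}-c_j=c_{j-1}/(2j)$. Then $c_{j-1}=(\pi j)^{-1/2}(1+O(1/j))$, and there are $\Cat_j=4^jq_j/2$ binary plane trees of size $j$.

A tree of size $s$ with a marked node of size $j$ splits into a tree of size $j$ and a tree of size $s-j+1$ with a marked leaf. Hence, for every function $h$ on tree-structures,
\begin{equation}\label{eq:fringe}
\IE\sum_{u\in T_s}h(t_u)=\sum_{j\leq s}G(s,j)\,\IE h(T_j),\qquad
G(s,j)=\frac{c_{s-j}\,q_j}{q_s}\leq\frac{Cs^{3/2}}{j^{3/2}\sqrt{s-j+1}}.
\end{equation}
We set $G(s,j)=0$ for $j>s$. For $m\leq s$, downward induction on $m$ gives
$\sum_{j\geq m}G(s,j)=(2s-2m+1)\,c_{s-m}c_{m-1}/c_{s-1}$.
Since $c_j$ decreases and $(2j+1)c_j$ increases, we have for all integers $s,m\geq1$
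\begin{equation}\label{eq:count}
2(s-m)\,c_{m-1}\leq\sum_{j\geq m}G(s,j)\leq 2s\,c_{m-1}.
\end{equation}
Splitting the sums at $s/2$, we also get from~\eqref{eq:fringe}, for $1\leq M'\leq M$,
\begin{equation}\label{eq:sums}
\sum_j j\,G(s,j)\leq Cs^{3/2},\qquad \sum_{M'<j\leq M}\sqrt j\,G(s,j)\leq Cs\Big(1+\ln\frac M{M'}\Big).
\end{equation}
Finally, for $i\leq j/2$,
\begin{equation}\label{eq:split}
\IP(\text{the smaller child of the root of $T_j$ has size $i$})\leq \frac{q_iq_{j-i}}{q_j}\leq Ci^{-3/2},
\end{equation}
and the first inequality is an equality if $i<j/2$.

\begin{lemma}\label{lem:profile}
Let $g\geq0$ be a function on tree-structures. For an integer $m\geq1$, let $X_m(t)=\sum_{u:|u|\geq m}g(t_u)$.
\begin{enumerate}[(i)]
\item If $\IE g(T_j)^2\leq\gamma^2$ for all $j\geq m$, then $\|X_m(T_s)\|_2\leq C\gamma s/\sqrt m$ for all $s$.
\item If $g$ is bounded and $\IE g(T_j)=\mu+O(1/j)$ with $\mu>0$, then, with $\beta=2\mu/\sqrt\pi$ and uniformly in $s$ and $m$,
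\[\IE\big|\sqrt m\,X_m(T_s)-\beta s\big|=O\big(sm^{-1/2}+m^{1/4}s^{3/4}\big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\bar\mu=\sup_{j\geq m}\IE g(T_j)\leq\gamma$. By~\eqref{eq:count}, $\IE X_m(T_j)\leq2\bar\mu c_{m-1}j$ for all $j$. Sorting pairs of nodes by their lowest common ancestor gives
\[X_m(t)^2\leq 2\sum_uX_m(t_{u'})X_m(t_{u''})+2\sum_{|u|\geq m}g(t_u)X_m(t_u),\]
where $u',u''$ are the children of $u$. Given their sizes, the two sub-trees of the root of $T_j$ are independent and uniform. Moreover $2\sum_u|u'||u''|=s(s-1)$ in any tree of size $s$. Thus~\eqref{eq:fringe} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:second}
\IE X_m(T_s)^2\leq(2\bar\mu c_{m-1}s)^2+2\gamma\sum_jG(s,j)\,\|X_m(T_j)\|_2 .
\end{equation}
Let $\rho=\max_{j\leq s}\sqrt m\,\|X_m(T_j)\|_2/j$. If $\rho>0$, it is attained at an index at least $m$. Applying~\eqref{eq:second} and~\eqref{eq:sums} at this index gives $\rho^2\leq C\gamma^2+C\gamma\rho$, whence $\rho\leq C\gamma$.

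(ii) The claim is trivial if $s<m$. Otherwise~\eqref{eq:count} gives $\sqrt m\,\IE X_m(T_s)=\beta s+O(s/m+m)$. By~\eqref{eq:second}, (i) and~\eqref{eq:sums},
\[m\,\IE X_m(T_s)^2\leq\beta^2s^2+O(s^2/m+m^{1/2}s^{3/2}).\]
Therefore $\IE(\sqrt m\,X_m(T_s)-\beta s)^2=O(s^2/m+m^{1/2}s^{3/2})$.
\end{proof}

\subsection{Guards, valves and clashes}

Kozik's patterns~\cite{Kozik} are
\[N=\bullet\mid N\lor N\mid N\land\square,\qquad P=\bullet\mid P\land P\mid P\lor\square.\]
In words, the $N$-leaves of a tree are reached from the root by entering both children of each $\lor$-node and the left child of each $\land$-node. If they all take the value $0$, so does the tree. Dually, if all the $P$-leaves take the value $1$, so does the tree.

The numbers of $N$-leaves and $P$-leaves of $T_j$ have all their moments bounded in $j$. This is the sub-criticality used in~\cite{Kozik,GM}. Indeed, tree-structures are counted by $I(z)=(1-\sqrt{1-8z})/4$. Either pattern is counted by $\nu(x,y)=\frac12(1-y-\sqrt{(1-y)^2-4x})$, which is analytic around the polydisc $|x|\leq1/8$, $|y|\leq1/4$. For some $\theta>1$, singularity analysis~\cite{FS} then gives $[z^j]\nu(\theta z,I(z))=O([z^j]I(z))$.

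\begin{definition}
The \textbf{guard} $Q(u)$ of an internal node $u$ is the set of $N$-leaves of $t_u$ if $u$ is an $\lor$-node, and the set of its $P$-leaves if $u$ is an $\land$-node.
\end{definition}

If $v$ is a child of $u$, giving the neutral value of $u$ to the leaves of $Q(u)$ in $t_v$ makes $v$ take this value.

We now fix an integer $b\geq1$. Until the end of Section~\ref{sec:cost}, the symbols $o$ and $O$ refer to $k\to\infty$. They may depend on $b$, but are uniform in $n$, in the scale $i$ and in the sets $U$ below. Define
\[\lambda=\ln k,\quad r=\lceil\sqrt\lambda\,\rceil,\quad\Delta=\lambda/r,\quad m_i=ke^{-i\Delta},\quad m_i'=m_i\lambda^{-80},\quad m_*=m_{r-1}=e^{\Delta}.\]
As $\Delta\sim\sqrt\lambda$, the number $e^\Delta$ grows faster than any power of $\lambda$. We assume $m_*>2b$.

\begin{definition}
A \textbf{valve} is a node $u$ with $|u|>m_*$ that has a child of size at most $b$. The sub-tree rooted at this child is its \textbf{twig}. A leaf of the twig is \textbf{forced} if all the internal nodes on its path to $u$ carry the connective of $u$.

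In a labelled tree, the \textbf{demand} of a forced leaf is its literal if $u$ is an $\land$-node, and the opposite literal otherwise. Two forced leaves \textbf{clash} if their demands are opposite. An input \textbf{closes} a valve if it falsifies one of its demands.
\end{definition}

Twigs are disjoint. The twig of a closed valve is not neutral, so the smaller-first evaluation skips the other child. If two leaves clash, every input closes the valve of one of them. Given the tree-structure, two forced leaves clash with probability $1/(2k)$, and these events are pairwise independent.

For a tree-structure $t$ of size greater than $2b$ whose root has a child of size at most $b$, let $g(t)$ be the number of forced leaves of the root, seen as a valve. Let $g(t)=0$ otherwise. A leaf at depth $d$ in a twig is forced with probability $2^{-d}$, and these numbers sum to $1$ in any binary tree. By~\eqref{eq:split}, Lemma~\ref{lem:profile}(ii) applies to $g$ with
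\[\mu=q_1+\dots+q_b=1-c_b\in[1/2,1),\qquad\beta=2\mu/\sqrt\pi .\]
Note that $\mu\to1$ as $b\to\infty$.

\subsection{Regularity}

An \textbf{$i$-block} is a maximal sub-tree $t_u$ of size at most $m_i$. The $i$-blocks partition the leaves. For a set $U$ of $i$-blocks, let $\|U\|$ be its number of leaves, and let $B_U(m)$ be the number of forced leaves whose valve lies in $U$ and has size at least $m$. For a leaf $\ell$, let $Z_i(\ell)$ be the sum of $|u|^{-1/2}$ over the ancestors $u$ of $\ell$ with $m_{i+1}<|u|\leq m_i$.

\begin{definition}
A tree-structure is \textbf{regular} if, for all $1\leq i\leq r-2$ and all sets $U$ of $i$-blocks,
\begin{itemize}
\item[(R1)] $\big|\sqrt m\,B_U(m)-\beta\|U\|\big|\leq k\lambda^{-3}$ for every integer $m\in(m_{i+1},m_i']$;
\item[(R2)] $\sum_{\ell\in U}Z_i(\ell)^2\leq\lambda^{5/4}\|U\|+k\lambda^{-3}$;
\item[(R3)] for every real $m\geq1$, at most $k\lambda^6/\sqrt m$ nodes have size at least $m$.
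\end{itemize}
\end{definition}

\begin{proposition}\label{prop:regular}
Uniformly in $n\leq k\lambda^4$, the tree-structure $T_n$ is regular with probability $1-o(1)$.
\end{proposition}

\begin{proof}
(R1) We first check that
\[\IE\sum_{\text{$i$-blocks }t}|t|^{3/4}\leq Ck\lambda^4m_i^{-1/4}.\]
This is clear if $n\leq m_i$. Otherwise, the blocks larger than $m_i/2$ contribute at most $2nm_i^{-1/4}$. Every other block is rooted at the smaller child of a node larger than $m_i$. By~\eqref{eq:count} and~\eqref{eq:split}, these contribute on average at most $Cnm_i^{-1/2}\sum_{j\leq m_i}j^{-3/4}\leq Cnm_i^{-1/4}$.

Given their sizes and the rest of the tree, the blocks are independent and uniform. For an integer $m\in(m_{i+1},m_i']$, Lemma~\ref{lem:profile}(ii) thus gives
\[\IE\sum_{\text{$i$-blocks }t}\big|\sqrt m\,X_m(t)-\beta|t|\big|=O\big(k\lambda^4(m_*^{-1/2}+\lambda^{-20})\big)=O(k\lambda^{-16}).\]
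This sum exceeds $k\lambda^{-4}$ with probability $O(\lambda^{-12})$, and it bounds the left side of (R1) for all $U$ at once. In each interval $(m_{i+1},m_i']$, take a grid of integers containing the two extreme ones, with consecutive ratios at most $1+\lambda^{-8}$. Altogether $O(\lambda^9)$ points suffice, so the bound $k\lambda^{-4}$ holds at all of them with probability $1-o(1)$. Since $B_U$ is monotone and $\|U\|\leq k\lambda^4$, the error between grid points is $O(k\lambda^{-4})$.

(R2) Let $F_p(s)=\IE\sum_{\ell\in T_s}Z_i(\ell)^p$, so that $F_0(s)=s$. We apply the inequality $(\sum_ja_j)^p\leq p\sum_ja_j(\sum_{j'\geq j}a_{j'})^{p-1}$ to the ancestors of $\ell$, ordered from the root. With~\eqref{eq:fringe}, it gives
\[F_p(s)\leq p\sum_{m_{i+1}<j\leq m_i}G(s,j)\,j^{-1/2}F_{p-1}(j).\]
By~\eqref{eq:sums} and induction, $F_p(s)\leq p!\,(C\Delta)^ps$. Taking $p=80$, the leaves with $Z_i(\ell)>\lambda^{5/8}$ contribute on average $O(k\lambda^{4+5/4-10})$ to $\sum_\ell Z_i(\ell)^2$. Markov's inequality and a union bound over $i$ give (R2).

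(R3) Apply~\eqref{eq:count} and Markov's inequality to the $O(\lambda)$ powers of two that are at most $n$.
\end{proof}

\section{The cost of clashes in trees of moderate size}\label{sec:cost}

Set $\eta=\Delta/(\pi k)$. We show that passing from scale $m_i$ to scale $m_{i+1}$ costs about $\eta z^2$ leaves out of $z$.

\subsection{No input beats the greedy choice}

Fix a regular tree-structure of size $n\leq k\lambda^4$, so that only the labels are random. For $1\leq i\leq r-2$ and a set $U$ of $i$-blocks, let $V$ be the set of valves in $U$ with size in $(m_{i+1},m_i']$. Define
\[Y_U=\min_{a\in\{0,1\}^k}\#\{\text{leaves lying below a valve of $V$ closed by $a$}\}.\]

\begin{lemma}\label{lem:round}
Let $z=\|U\|$ and $z^*=k\lambda^{-7/8}$. If $k\lambda^{-2}\leq z\leq z^*$, then $\IE Y_U\geq(1-o(1))\mu^2\eta z^2$. If $z>z^*$ and $k$ is large, then $\IE Y_U\geq\lambda^{-3/8}z/40$.
\end{lemma}

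\begin{proof}
Assume $k\lambda^{-2}\leq z\leq z^*$. Let $\mathcal L$ be the set of forced leaves of the valves of $V$. For $x\in\mathcal L$, let $w_x$ be the size of its valve, and set $B'(m)=\#\{x\in\mathcal L:w_x\geq m\}$. By (R1), $B'(m)\leq Cz/\sqrt m$ for all $m\geq1$. By (R1) and (R3),
\[B'(m)=(1+o(1))\,\beta z/\sqrt m\qquad\text{for }m_{i+1}<m\leq m_i'\lambda^{-18}.\]
On this range $B'(m)\to\infty$, and the range has logarithmic length $\Delta-98\ln\lambda\sim\Delta$. Let $S$ be the sum of $\min(w_x,w_y)$ over the clashing pairs of $\mathcal L$. Then
\[\IE S=\frac1{2k}\sum_{m\geq1}\binom{B'(m)}2\geq(1-o(1))\frac{\beta^2z^2\Delta}{4k}=(1-o(1))\mu^2\eta z^2 .\]

An input might settle many clashes by giving up a single sub-tree. To control this, we spread the cost of each clash over the leaves. For a pair $\{x,y\}\subset\mathcal L$ and a leaf $\ell$, let $\theta_{xy}(\ell)$ be the largest value of $\min(w_x,w_y)/w_v$ among those $v\in\{x,y\}$ whose valve is an ancestor of $\ell$, and $0$ if there is none. Let $\Theta(\ell)$ be the sum of $\theta_{xy}(\ell)$ over the clashing pairs.

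Take any input, and let $\mathcal H$ be the set of leaves below its closed valves in $V$. If $x$ and $y$ clash, one of their valves is closed, so that $\sum_{\ell\in\mathcal H}\theta_{xy}(\ell)\geq\min(w_x,w_y)$. Hence $S\leq\sum_{\ell\in\mathcal H}\Theta(\ell)$, and
\[Y_U\geq S-\sum_{\ell\in U}(\Theta(\ell)-1)^+ .\]
For numbers $a_j\in[0,1]$, Bonferroni's inequality gives $\sum_ja_j-1\leq\sum_{j<j'}a_ja_{j'}$. As clashes are pairwise independent, $\IE(\Theta(\ell)-1)^+\leq(\IE\Theta(\ell))^2$. Summing over the $x\in\mathcal L$ whose valve is an ancestor of $\ell$, we have
\[\IE\Theta(\ell)\leq\frac1{2k}\sum_x\frac1{w_x}\sum_{m\leq w_x}B'(m)\leq\frac{Cbz}{k}\,Z_i(\ell).\]
By (R2), $\sum_{\ell\in U}(\IE\Theta(\ell))^2=O(\lambda^{5/4}z^3/k^2)=O(\lambda^{-1/8}\eta z^2)$. This proves the first claim.

If $z>z^*$, split $U$ into sets $U_j$ with $z^*/3\leq\|U_j\|\leq z^*$. This is possible because $m_i=o(z^*)$. Since $Y_U\geq\sum_jY_{U_j}$, the first claim gives $\IE Y_U\geq(1-o(1))\mu^2\eta z^*z/3$. We conclude using $\mu\geq1/2$ and $12\pi<40$.
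\end{proof}

\begin{proposition}\label{prop:upper}
Let $\varepsilon>0$. Uniformly in $n\leq k\lambda^4$, we have $W(T_{n,k})\leq(1+\varepsilon)\Phi(n,k)$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
If $n\leq k\lambda^{-3/2}$, then $W\leq n\sim\Phi$. We thus assume $n>k\lambda^{-3/2}$, so that $k\lambda^{-2}=o(\Phi)$, and we fix a regular tree-structure.

For an input $a$, let $U_i(a)$ be the set of $i$-blocks lying below no closed valve of size greater than $m_i$. This set is determined by the highest such valves, and there are at most $n/m_i$ of them. So $U_i(a)$ belongs to a family $\mathcal U_i$ that depends only on the tree-structure, with
\[\#\,\mathcal U_i\leq n^{n/m_i}\leq\exp(2k\lambda^5/m_i).\]

We use McDiarmid's inequality~\cite{McD}: if changing the $j$-th of some independent variables changes $Y$ by at most $d_j$, then $\IP(Y\leq\IE Y-x)\leq\exp(-2x^2/\sum_jd_j^2)$. Relabelling one maximal sub-tree of size at most $m_i'$ changes $Y_U$ by at most the size of this sub-tree. The squares of these sizes sum to at most $nm_i'$, whence
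\[\IP\big(Y_U\leq\IE Y_U-k\lambda^{-4}\big)\leq\exp(-2k\lambda^{68}/m_i).\]
With probability $1-o(1)$, we therefore have $Y_U\geq\IE Y_U-k\lambda^{-4}$ for all $i$ and all $U\in\mathcal U_i$. The error $k\lambda^{-4}$ is negligible compared with both bounds of Lemma~\ref{lem:round}.

On this event, fix any input $a$ and set $z_i=\|U_i(a)\|$. Then $z_{i+1}\leq z_i-Y_{U_i(a)}$. A visited leaf either lies below no closed valve, or belongs to a twig. By (R3), at most $z_{r-1}+bk\lambda^6/\sqrt{m_*}=z_{r-1}+o(\Phi)$ leaves are visited. We may thus assume $z_{r-1}\geq k\lambda^{-2}$.

As long as $z_i>z^*$, we have $z_{i+1}\leq(1-\lambda^{-3/8}/50)z_i$. This lasts for $O(\lambda^{3/8}\ln\lambda)=o(r)$ steps. At every later step,
\[\frac1{z_{i+1}}-\frac1{z_i}\geq\frac{z_i-z_{i+1}}{z_i^2}\geq(1-o(1))\mu^2\eta .\]
Since $r\eta=\lambda/(\pi k)$, we obtain $1/z_{r-1}\geq1/n+(1-o(1))\mu^2\lambda/(\pi k)$. Hence $W\leq(\mu^{-2}+o(1))\Phi$, and it suffices to take $b$ large.
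\end{proof}

\subsection{The greedy choice yields a read-once restriction}

Discarded sub-trees must be made neutral simultaneously, since otherwise their values would propagate upwards. The construction below ensures this.

Let $n\geq2$. A \textbf{junction} is an internal node that is neither a valve nor in a twig. We divide the leaves into three types and give each one an \textbf{owner}.
\begin{itemize}
\item A leaf is \textbf{private} if it belongs to the guard of a junction. Its owner is the highest such junction. Every leaf outside the twigs is private, because its parent is a junction.
\item Any other leaf lies in a twig, and its owner is the valve of this twig. It is \textbf{hard} if it is forced, and \textbf{soft} otherwise.
\end{itemize}
The \textbf{weight} $w_\ell$ of a leaf is the size of its owner. Types and weights depend only on the tree-structure.

We examine the leaves in a fixed order of non-increasing weight. A leaf is skipped if its owner, or an ancestor of its owner, has already been \textbf{cut}. Otherwise it is \textbf{accepted}, provided that the following conditions remain true:
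\begin{itemize}
\item[(C1)] no two accepted hard leaves clash;
\item[(C2)] two accepted non-soft leaves carrying the same variable are both hard;
\item[(C3)] in each twig, at most one accepted soft leaf shares its variable with another accepted leaf.
\end{itemize}
If one of them would fail, the leaf is \textbf{rejected} and its owner is cut. At the end, let $\mathcal S$ be the set of leaves that lie in no twig and have no cut ancestor.

\begin{lemma}\label{lem:restriction}
We have $\RO(f)\geq\#\mathcal S$.
\end{lemma}

\begin{proof}
Assume $\mathcal S\neq\emptyset$, and let $\tau$ be the union of the paths from the root to $\mathcal S$. No node of $\tau$ is cut, so every leaf owned by a node of $\tau$ is accepted. Let $v\notin\tau$ be a child of a node $u\in\tau$. We choose a set $R_v$ of leaves of $t_v$ such that $v$ takes the neutral value of $u$ whenever they all do.

If $u$ is a junction, let $R_v$ be the set of leaves of $Q(u)$ in $t_v$. If $u$ is a valve, then $t_v$ is its twig. Its leaves are owned by $u$ or by ancestors of $u$, so they are accepted. Let $R_v$ consist of all of them, except the soft leaf allowed by (C3) to share its variable, if there is one. This exception is harmless. A non-forced leaf has an ancestor in the twig whose connective differs from that of $u$, and the other child of this ancestor imposes the neutral value of $u$ on it.

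The sets $\mathcal S$ and $R_v$ are disjoint and consist of accepted leaves. If two leaves of their union carry the same variable, neither is soft. By (C2) both are hard, and by (C1) they have the same demand. We can therefore give all the leaves of all the $R_v$ their required values, while leaving free the variables of $\mathcal S$, which are distinct. The resulting restriction is computed by $\tau$, once its unary nodes are suppressed.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\varepsilon,K>0$ be fixed. Uniformly in $2\leq n\leq Kk/\lambda$, the function computed by $T_{n,k}$ satisfies $\RO(f)\geq(1-\varepsilon)\Phi(n,k)$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Rejecting a leaf $\ell$ removes at most $w_\ell$ leaves. Let $\Lambda_j$ be the total weight of the leaves rejected because of (C$j$). By~\eqref{eq:count}, the twigs contain on average at most $Cbn/\sqrt{m_*}=o(n)$ leaves.

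\medskip\noindent\textbf{First step: first-moment bounds.}
Let $A(m)$ be the number of leaves of weight at least $m$, and let $A^p(m)$ and $A^h(m)$ count the private and the hard ones among them. A private or hard leaf belongs to the guard of its owner. A junction larger than $m_*$ has two children larger than $b$, and the root of $T_j$ has this property with probability at most $Cb^{-1/2}$, by~\eqref{eq:split}. Guards have bounded fourth moments, so Lemma~\ref{lem:profile}(i) and the Cauchy--Schwarz inequality give
\[\|A^p(m)+A^h(m)\|_2\leq\frac{Cn}{\sqrt m},\qquad\|A(m)\|_2\leq\frac{Cbn}{\sqrt m},\qquad\|A^p(m)\|_2\leq\frac{Cb^{-1/8}n}{\sqrt m}\ \text{ if }m>m_* .\]

A leaf rejected by (C2) is the later of two non-soft leaves with the same variable, one of them private. Its weight is the smaller of their weights. Thus
\[\IE\Lambda_2\leq\frac1k\sum_{m\leq n}\IE\big[A^p(m)\big(A^p(m)+A^h(m)\big)\big]\leq\frac{Cn^2}k\big(\Delta+b^{-1/8}\lambda\big)\leq\big(CKb^{-1/8}+o(1)\big)n .\]

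A leaf rejected by (C3) is the last leaf of one of two kinds of configurations. The first consists of two soft leaves $x,x'$ of one twig with the same variable. The second consists of four distinct leaves $x,x',y,y'$, where $x,x'$ are soft leaves of one twig, $y$ has the variable of $x$, and $y'$ has that of $x'$. Using $A(m)\leq n$, we get
\[\IE\Lambda_3\leq\sum_{m\leq n}\IE\Big[\frac{bA(m)}k+\frac{bA(m)^3}{k^2}\Big]=O\Big(\frac{n^{3/2}}k+\frac{n^3\lambda}{k^2}\Big)=o(n).\]

Likewise, for $1\leq M'<M$, the leaves rejected by (C1) with weight in $(M',M]$ have expected total weight at most
\begin{equation}\label{eq:crude}
\frac1{4k}\sum_{m\leq M}\IE\, A^h\big(\max(m,\lceil M'\rceil)\big)^2\leq\frac{Cn^2}k\Big(1+\ln\frac M{M'}\Big).
\end{equation}

If $n\leq k\lambda^{-3/2}$, these bounds give $\IE(n-\#\mathcal S)=o(n)$, and we are done. From now on, $n>k\lambda^{-3/2}$. Call $(m_{i+1},m_i']$ the $i$-th \emph{window}, for $1\leq i\leq r-2$. The complement of the windows in $(1,k]$ consists of $O(r)$ intervals of total logarithmic length $O(\Delta+r\ln\lambda)=o(\lambda)$. By~\eqref{eq:crude}, it contributes $o(n)$ to $\IE\Lambda_1$.

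\medskip\noindent\textbf{Second step: the windows.}
Fix a regular tree-structure. Let $U_i$ be the set of $i$-blocks lying below no cut node of size greater than $m_i$, and let $z_i=\|U_i\|$. This set is known once the leaves of weight greater than $m_i$ have been examined. All later leaves outside $U_i$ are skipped.

Let $x$ be a hard leaf with weight in the $i$-th window. Let $p_x$ be the probability that it is rejected by (C1), given the labels of the earlier leaves. If $x$ is outside $U_i$, then $p_x=0$. Otherwise, $2kp_x$ is at most the number of earlier hard leaves that lie in $U_i$ or have weight greater than $m_i$.

For an integer $m$ in the window, consider the hard leaves of weight at least $m$ that lie in $U_i$ or have weight greater than $m_i$. By (R1) and (R3), their number is at most
\[B_{U_i}(m)+\frac{bk\lambda^6}{\sqrt{m_i}}\leq\frac{\beta z_i+2k\lambda^{-3}}{\sqrt m}.\]
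Counting pairs of such leaves, we obtain, with $x$ ranging over the hard leaves of the window,
\[\sum_xw_xp_x=\sum_{m\geq1}\ \sum_{x:\,w_x\geq m}p_x\leq\frac{(\beta z_i+2k\lambda^{-3})^2}{4k}\sum_{m\leq m_i'}\frac1{\max(m,m_{i+1})}\leq\eta\big(z_i^2+o(n^2)\big).\]
Here we used that $\beta^2\leq4/\pi$ and that the last sum is at most $\Delta$. Summed over $i$, the terms $\eta\cdot o(n^2)$ give $o(n)$.

The weight actually rejected by (C1) in the window differs from $\sum_xw_xp_x$ by a sum of martingale differences. Its variance is at most $\IE\sum_xw_x^2p_x\leq m_1n$. The absolute values of these deviations, summed over $i$, thus have mean at most $r\sqrt{m_1n}=o(n)$.

\medskip\noindent\textbf{Third step: the recursion.}
Let $\psi(z)=z-\eta z^2$. The first two steps show that, on the event that $T_n$ is regular,
\[z_1\geq n-e_0,\qquad z_{i+1}\geq\psi(z_i)-e_i\quad(1\leq i\leq r-2),\qquad\#\mathcal S\geq z_{r-1}-e_{r-1},\]
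where $e_i\geq0$ and $\IE[\mathbf 1_{\text{regular}}\sum_ie_i]\leq(CKb^{-1/8}+o(1))n$.

Set $y_1=n$ and $y_{i+1}=\psi(y_i)$. Since $\eta n=o(1)$, the map $\psi$ is increasing and $1$-Lipschitz on $[0,n]$. Hence $\#\mathcal S\geq y_{r-1}-\sum_ie_i$. Moreover $1/y_{i+1}-1/y_i=(1+o(1))\eta$, so that $y_{r-1}\sim\Phi\geq n/(1+K)$. By Lemma~\ref{lem:restriction}, Proposition~\ref{prop:regular} and Markov's inequality,
\[\IP\big(\RO(f)<(1-\varepsilon)\Phi\big)\leq CK(1+K)\,b^{-1/8}/\varepsilon+o(1).\]
The left side does not depend on $b$, which is arbitrary.
\end{proof}

\section{Behaviour of the decision-tree complexity}\label{sec:proofs}

\subsection{Large trees}

For a node $v$ of $t=T_{n,k}$, let $t^v$ be obtained by replacing $t_v$ with a marked leaf, which carries an additional independent uniform literal. The \textbf{heavy path} $u_0,u_1,\dots$ starts at the root and always enters the larger child (the right one in case of a tie). It stays put once it reaches a leaf. Let $\sigma_h=n-|u_h|$.

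Given $\sigma_0,\dots,\sigma_h$, the sub-tree at $u_h$ is uniform. By~\eqref{eq:split}, for $x\geq1$, the conditional mean of $\min(\sigma_{h+1}-\sigma_h,x)$ is at most $C\sqrt x$. Summing over $h$ and using Markov's inequality, we get for every stopping time $H$
\begin{equation}\label{eq:heavy}
\IP(\sigma_H\geq x)\leq C\,\IE H/\sqrt x .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $J\geq1$ and $L\geq2$ satisfy $LJ\leq n/4$. Declare some pairs $(t',t'')$ to be bad, where $t'$ is a tree with a marked leaf and $t''$ is a tree. Let $p_j$ be the probability of a bad pair when $t'$ and $t''$ are independent copies of $T_{j+1,k}$ and $T_{n-j,k}$ and the mark is uniform. Then, with probability at least
\[1-CL^{-1/2}-CL^{1/2}\max_{J\leq j\leq LJ}p_j,\]
there is a node $v$ with $J\leq n-|v|\leq LJ$ such that $(t^v,t_v)$ is not bad.
\end{lemma}

\begin{proof}
For $j\leq n/2$, we have $G(n,n-j)\leq C/\sqrt{j+1}$. The first time $h_0$ at which $\sigma_h\geq J$ thus has mean at most $C\sqrt J$. Apply~\eqref{eq:heavy} with $H=h_0+\lceil\sqrt J\rceil$ and $x=LJ$. With probability at least $1-CL^{-1/2}$, at least $\sqrt J$ nodes satisfy $J\leq n-|v|\leq LJ$.

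By the decomposition leading to~\eqref{eq:fringe}, the expected number of nodes in this range that give a bad pair is $\sum_jG(n,n-j)p_j\leq C\sqrt{LJ}\max_jp_j$. Markov's inequality ends the proof.
\end{proof}

Call a pair $(t',t'')$ \textbf{separated} if the marked leaf of $t'$ and the $N$- and $P$-leaves of $t''$ carry distinct variables, none of which labels another leaf of $t'$. In the setting of Lemma~\ref{lem:transfer}, this fails with probability at most $Cj/k$, because the numbers of pattern leaves have bounded second moments.

\begin{lemma}\label{lem:separated}
If $(t^v,t_v)$ is separated and $t^v$ computes $f'$, then $\RO(f)\geq\RO(f')-1$ and $E(f)\geq E(f')-1$.
\end{lemma}

\begin{proof}
Let $y$ be the variable of the marked leaf. By fixing the $N$-leaves or the $P$-leaves of $t_v$, we see that $f'_{|y\leftarrow0}$ and $f'_{|y\leftarrow1}$ are both restrictions of $f$. Every essential variable of $f'$ other than $y$ is essential for one of them. A read-once restriction of $f'$ is either a restriction of one of them, or has a leaf carrying $y$. In the latter case, making this leaf neutral removes only this leaf.
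\end{proof}

\subsection{Proofs of Theorem~\ref{thm:G} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
By~\eqref{eq:chain}, it is enough to bound $W$ from above and $\RO$ from below, along any sequence of pairs $(n,k)$ with $k\to\infty$. We may pass to subsequences.

\medskip\noindent\textbf{Upper bound.}
By Proposition~\ref{prop:upper}, we may assume $n>k\lambda^4$, so that $\Phi\sim\pi k/\lambda$. Let $J=k\lambda^3$ and $H=\lceil\lambda\sqrt k\,\rceil$. By~\eqref{eq:heavy}, $\sigma_H<J/2$ with probability $1-o(1)$.

By~\eqref{eq:split}, each internal node of the heavy path has a leaf child with conditional probability at least $1/2$. So, with probability $1-o(1)$, at least $H/4$ of $u_0,\dots,u_{H-1}$ have one. The demands of these leaves are independent and uniform, and $H^2/k\to\infty$. By Chebyshev's inequality, two of them clash with probability $1-o(1)$. No evaluation then enters $u_H$.

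On these events, let $L$ be fixed and let $v$ satisfy $J\leq n-|v|\leq LJ$. The node $v$ lies on the heavy path below $u_H$, and $u_H$ still has size greater than $J/2$ in $t^v$. The order of evaluation at $u_0,\dots,u_{H-1}$ is therefore the same in both trees, and $W(t)=W(t^v)$.

Call a pair bad if $W(t')>(1+\varepsilon/2)\pi k/\lambda$. Proposition~\ref{prop:upper} gives $\max_jp_j\to0$. We apply Lemma~\ref{lem:transfer} and then let $L\to\infty$.

\medskip\noindent\textbf{Lower bound.}
By Proposition~\ref{prop:lower}, we may assume $n\lambda/k\to\infty$, so that again $\Phi\sim\pi k/\lambda$. Let $J=Kk/\lambda$. For $j\geq J$,
\[\Phi(j+1,k)\geq\Phi(J,k)=\frac K{K+\pi}\cdot\frac{\pi k}\lambda .\]
Call a pair bad if it is not separated, or if the function $f'$ of $t'$ has $\RO(f')<(1-\varepsilon/2)\Phi(J,k)$. For fixed $K$ and $L$, Proposition~\ref{prop:lower} gives $\max_jp_j\to0$. We take $K$ large, apply Lemmas~\ref{lem:transfer} and~\ref{lem:separated}, and then let $L\to\infty$.
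\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We first show that
\begin{equation}\label{eq:essential}
\IE\big(n-E(f)\big)\leq Cn\sqrt{n/k}\qquad\text{for }2\leq n\leq k .
\end{equation}
For a leaf $\ell$, let $\Gamma(\ell)$ be the union of the guards of its ancestors, which contains $\ell$. If the leaves of $\Gamma(\ell)$ carry distinct variables, all the sub-trees hanging from the path to $\ell$ can be made neutral, and the variable of $\ell$ is essential. Given the tree-structure, this fails with probability at most $\min(1,(\#\Gamma(\ell))^2/k)\leq\#\Gamma(\ell)/\sqrt k$. By~\eqref{eq:fringe} and~\eqref{eq:sums}, $\IE\sum_\ell\#\Gamma(\ell)\leq Cn^{3/2}$. On average, at most $n^2/k$ leaves share their variable with another leaf. This proves~\eqref{eq:essential}.

If $\kappa>0$, then $n=o(k)$ and $E(f)/n\to1$ in probability. Since $n\lambda/k\to1/\kappa$, the result follows from Theorem~\ref{thm:G}.

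If $\kappa=0$, then $k/\lambda=o(n)$, and we can choose $J$ with $k/\lambda=o(J)$ and $J=o(\min(n,k))$. Call a pair bad if it is not separated or if $E(f')<J/2$. By~\eqref{eq:essential}, $\max_jp_j\to0$ for each fixed $L$. Lemmas~\ref{lem:transfer} and~\ref{lem:separated} give $E(f)\geq J/2-1$ with probability $1-o(1)$. By Theorem~\ref{thm:G}, $D(f)/J\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Run the smaller-first evaluation, branching on both values of each new variable. This builds a decision tree of depth at most $W(t)$. Add $2^{k-d}$ for each accepting leaf at depth $d$. The time bound follows from Theorem~\ref{thm:G} and $\Phi\leq\pi k/\ln k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:E}}

Model $\E$ is model $\G$ with a random number of variables. This is a signed version of Stam's urn model for set partitions~\cite{Stam}, and we derive it by the orbit-sampling argument of Dixon and Wilf~\cite{DW}. The sequence $a_j$ below, and the location of its maximum, already appear in~\cite{GM}.

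\begin{lemma}\label{lem:mixture}
Let $K_n\in\{1,\dots,k_n\}$ have law
\[\IP(K_n=j)\ \propto\ a_j\sum_{i=0}^{k_n-j}\frac{(-1/2)^i}{i!},\qquad\text{where } a_j=\frac{j^n}{j!\,2^j}.\]
Then the class of $T_{n,K_n}$ is distributed as in model $\E$. If $k_n\to\infty$, then $K_n/\bar k_n\to1$ in probability.
\end{lemma}

\begin{proof}
Write $k=k_n$. The classes are the orbits of the group of the $2^kk!$ signed permutations of the variables. Draw uniformly a pair $(\omega,t)$ such that the signed permutation $\omega$ fixes the tree $t$. Each orbit accounts for exactly $2^kk!$ pairs, so the class of $t$ is uniform.

Suppose that $\omega$ fixes exactly $j$ variables, with their signs. Given $\omega$, the tree $t$ is then uniform among the $2^{n-1}\Cat_n(2j)^n$ trees on these variables. By inclusion--exclusion, the proportion of such $\omega$ in the group is $\frac{1}{j!\,2^j}\sum_{i\leq k-j}(-1/2)^i/i!$. This gives the first claim.

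The alternating sum lies in $[1/2,1]$, and $a_{j+1}/a_j=(1+1/j)^n/(2j+2)$. Fix $\varepsilon\in(0,1)$. This ratio tends to infinity uniformly for $j+1\leq(1-\varepsilon)n/\ln n$, and to zero uniformly for $j\geq(1+\varepsilon)n/\ln n$. Summing geometric series, we get with probability $1-o(1)$
\[\lfloor(1-\varepsilon)\bar k_n\rfloor\leq K_n\leq\min\big(k_n,\lceil(1+\varepsilon)n/\ln n\rceil\big).\qedhere\]
\end{proof}

We now condition on $K_n$. Since $\bar k_n\to\infty$ and $\bar k_n=o(n)$, we have $\Phi(n,K_n)\sim\pi\bar k_n/\ln\bar k_n$ in probability, and Theorem~\ref{thm:G} gives the four equivalents. Corollary~\ref{cor:threshold} applies with $\kappa=0$ to every sequence in $[\bar k_n/2,2\bar k_n]$, and hence uniformly on this range. Thus $D(f)/E(f)\to0$ in probability, which proves Theorem~\ref{thm:E}.

\section{Conclusion}

When the number of variables tends to infinity, a random and/or expression is best evaluated, to first order, by taking the smaller operand first. Its repeated variables prevent any single input from reaching more than about $\pi k/\ln k$ leaves. Every scale of sub-trees contributes equally to this effect, which explains the logarithm and the threshold at $k$ of order $n\ln n$. In the quotient model, Lemma~\ref{lem:mixture} also interprets the saturation found in~\cite{GM}: the uniform distribution on classes never draws on much more than $n/\ln n$ variables.

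Our proofs give neither the second-order term nor the fluctuations. They also leave open the randomised decision-tree complexity, which can be much smaller than the deterministic one even without repeated variables~\cite{SW}. Finally, the balance between scales relies on the exponent $3/2$ of Catalan trees. It would be interesting to know what replaces $\Phi$ for the other shapes considered in~\cite{BM}.

\end{document}
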